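\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\def\vmean{v^{\rm mean}}
\def\vmax{v^{\rm max}}
\def\dist{{\rm dist}}
\def\eps{\varepsilon}
\def\E{\mathsf{E}}
\def\Prob{{\rm Prob}}

\title{Dynamic Coalitional TU Games: Approximating the Core in Polynomially
Many Bilateral Meetings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ players who bargain with their neighbors in a transferable
utility (TU) game, each knowing only the values of his own coalitions.
Values are nonnegative, and the grand coalition has value~1. The standard
protocol of averaging and projecting converges to a nonempty core, but it
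can need exponentially many rounds. We give a randomized local protocol that
needs polynomially many. Players meet in pairs, on any schedule that is fixed
in advance and is connected over windows of a known length $Q$. Each player
stores two real vectors and follows one time-invariant rule. There is no
leader or counter, and no coalition or value is ever announced. For every game
with a nonempty core, with probability $1-\eta$, all proposals enter the
$\eps$-core for good after a number of meetings polynomial in $n$, $Q$,
$\log(1/\eps)$ and $\log(1/\eta)$, and then converge geometrically to a common
allocation. If the game is rational and some allocation satisfies all
coalition constraints strictly, the core itself is reached after polynomially
many meetings. In robust games with a nonempty core, the total number of
meetings at which a player is dissatisfied is linear in $\log(1/\eps)$. In
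average games with a nonempty core, the protocol converges to the $\eps$-core
with probability~1, without restarts.
\end{abstract}

\section{Introduction}\label{sec:intro}
The core of a coalitional game with transferable utilities (TU) consists of
the allocations that no coalition can improve upon. Its use as a prediction,
or as a design goal in a network, presumes that the players can find such an
allocation by themselves. This calls for a process that is local and simple,
and that is also fast.

Bauso and Nedi\'c~\cite{BN11} gave a local and simple process. Each player
holds an allocation, averages it with those of his current neighbors, and
projects the result on his \emph{bounding set}, which is defined by the
coalitions that contain him. They proved convergence to the core, for robust
and for average games, but gave no rate. The process can be very slow: in
Section~\ref{sec:motivations} we exhibit games in which it needs
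$2^{\Omega(n)}$ rounds to come within $1/(2n)$ of the core, on every network.

In this paper, we show that slowness is not the price of bargaining locally.
In our protocol each player holds a \emph{claim}, which determines his
proposal, and one more vector, called an \emph{amendment}. Two neighbors who
meet average their claims and mix their amendments by a random rotation.
Occasionally a dissatisfied player objects. He orients both amendments in his
favor, moves his claim slightly toward one of them, and pushes the two
slightly apart. The game enters only through the decision to object and the
two orientations.

Our main result concerns games with nonnegative values, grand coalition
value~1 and a nonempty core, and schedules of meetings that are fixed in
advance and connected over windows of a known length $Q$. From slightly
randomized initial claims, the protocol settles in the $\eps$-core, with high
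probability, after a number of meetings polynomial in $n$, $Q$ and
$\log(1/\eps)$ (Theorem~\ref{thm:fixed}). The bound contains no constant that
depends on the game. The reason is that the $n$ amendments form a basis of
$\mathbb{R}^n$. No player sees more than two of its vectors at a time, yet
the basis adapts to the shape of the set of acceptable allocations, however
thin this set is. The same rule handles robust games
(Theorem~\ref{thm:robust}) and average games (Theorem~\ref{thm:average}).
All three results rest on Theorem~\ref{thm:general}, which applies to any
homogeneous system of linear inequalities in $n$ variables that is shared
among $n$ agents and has a full-dimensional solution set.

Our model differs from that of~\cite{BN11} in several respects. Meetings are
two-way, players randomize, and intermediate claims need not be acceptable to
their owners. When the core has no strictly feasible point, we reach the
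$\eps$-core for a prescribed $\eps>0$ and not the core itself. As
in~\cite{BN11}, we use exact real arithmetic and do not count the work that a
player spends on examining his own coalitions. Our polynomials have high
degree, and we have not tried to lower it.

The work in this paper is related to centralized transfer
schemes~\cite{L02,Wu77} and to distributed dynamics that lead to the
core~\cite{BN11,BNo13,HS23,RG20}. To our knowledge, none of these has a time
bound that is polynomial in $n$ and $\log(1/\eps)$ for all games with a
nonempty core. Projected consensus~\cite{NOP10}, which underlies~\cite{BN11},
converges geometrically at a rate governed by a regularity constant of the
sets~\cite{NL14}. For bounding sets this constant can be exponentially large.
Methods that exchange constraints~\cite{BNA14,NB11} keep on the order of $n$
constraints at every node. One can also obtain polynomial time by letting the
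network emulate the ellipsoid method~\cite{GLS88}, with numbered iterations
and with every cut relayed to every player. Our contribution is that none of
this coordination is needed.

The work is also related to variable metric methods, from which it borrows.
Rescaling space along the violated constraints goes back to
Shor~\cite{Shor85}. Combining perceptron steps with rescaling is due to Dunagan
and Vempala~\cite{DV08}, whose centralized algorithm is the closest ancestor
of our protocol. Updates of two vectors at a time have been used to
precondition linear equations~\cite{DS24,St24} and to learn the metric of a
convex quadratic function~\cite{GK22}. The random rotations form a Kac
walk~\cite{Kac56} on a time-varying graph, and we analyze it by adapting the
coupling of Oliveira~\cite{Ol09}.

This paper is organized as follows. Section~\ref{sec:model} contains the
protocol, the slow examples for projections, and preliminary results.
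Section~\ref{sec:robust} bounds the number of objections and treats the robust
game. Section~\ref{sec:fixed} bounds the time to agreement in a fixed game.
Section~\ref{sec:average} treats the average game, and
Section~\ref{sec:conclusions} concludes.

\medskip\noindent
{\bf Notation}. Vectors are columns, $x'$ is the transpose of $x$, and
inequalities between vectors or matrices hold entry by entry. We write
$\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$
for the Frobenius norm. The set of players is $N=\{1,\ldots,n\}$, with
$n\ge3$. We write $S\subset N$ for a nonempty proper subset, $e_S$ for the
incidence vector of a coalition $S$, and $e_i$ for $e_{\{i\}}$.

\section{Dynamic TU Game and Bilateral Bargaining}\label{sec:model}
In this section, we state the model and the protocol, explain why projections
do not suffice, and establish the mixing estimates that we use later.

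\subsection{Problem Formulation and Bargaining Process}\label{sec:problem}
A game $v$ assigns a value $v_S\ge0$ to each $S\subset N$. Values are measured
as fractions of the value of the grand coalition, so $v_N=1$. For a real
number $\eps$, the \emph{$\eps$-core} is
\[C_\eps(v)=\{x\in\mathbb{R}^n\mid x\ge0,\ e_N'x=1,\
e_S'x\ge v_S-\eps\ \hbox{for all }S\subset N\},\]
and $C_0(v)$ is the core. A dynamic game is a sequence $\{v(t)\}$ of games,
$t=0,1,\ldots$. If it is random, we assume that it is independent of the
players' random choices, and we condition on it.

At each time one pair of players meets. Simultaneous meetings of disjoint
pairs can be listed one after another.

\begin{assumption}\label{assum:graph}
The sequence of pairs is fixed in advance. There is an integer $Q$, known to
the players, such that for every $k\ge0$ the pairs meeting at the times
$kQ,\ldots,(k+1)Q-1$ form a connected graph on $N$.
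\end{assumption}

Player $i$ holds a \emph{claim} $w^i\in\mathbb{R}^n$ and an \emph{amendment}
$u^i\in\mathbb{R}^n$. A nonzero claim $w^i\ge0$ stands for the \emph{proposal}
$x^i=w^i/(e_N'w^i)$. We write $w^i(t)$ and $x^i(t)$ for the values just before
the meeting at time $t$. Fix a tolerance $\eps\ge0$. The \emph{demands} of
player $i$ at time $t$ are the nonzero vectors
\begin{equation}\label{eq:demands}
\mathcal{D}_i(t)=\{e_1,\ldots,e_n\}\cup
\{e_S-(v_S(t)-\eps)e_N\mid S\subset N,\ i\in S\}.
\end{equation}
He \emph{accepts} a claim $w$ if $a'w>0$ for all $a\in\mathcal{D}_i(t)$, and
\emph{rejects} it otherwise. Thus he accepts the positive claims whose
proposal gives each of his coalitions more than its value minus $\eps$.

The protocol uses the following constants, which depend only on $n$ and $Q$:
\begin{gather*}
\kappa=\frac1{400n^3},\qquad 1+2\rho=\frac1{\sqrt{1-\kappa}},\qquad
\xi=\frac1{1000n^3},\\
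B=Q\big(\lceil 8n^2\ln(2n)\rceil+1\big),\qquad
\tau=B\lceil200\,n\ln n\rceil,\qquad p=\frac{\xi}{\tau}.
\end{gather*}
When players $i$ and $j$ meet, they take three steps. All random draws are
independent.
\begin{enumerate}
\item \emph{Averaging.} Both claims are replaced by $(w^i+w^j)/2$.
\item \emph{Rotation.} With $\phi$ uniform on $[0,2\pi)$,
\[(u^i,u^j)\leftarrow
(u^i\cos\phi+u^j\sin\phi,\ u^j\cos\phi-u^i\sin\phi).\]
\item \emph{Objection.} With probability $p$ one of the two, chosen uniformly,
gets the floor. Call him $i$. If he rejects $w^i$, he objects. He selects
$a\in\mathcal{D}_i(t)$ with $a'w^i\le0$, by any measurable rule that depends
only on $w^i$ and $\mathcal{D}_i(t)$. Each of $u^i,u^j$ that has a negative
inner product with $a$ is replaced by its negative. Then, simultaneously,
\begin{equation}\label{eq:objection}
\begin{gathered}
w^i\leftarrow(1-n\kappa)w^i+n\kappa\,u^i,\\
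u^i\leftarrow u^i+\rho(u^i-u^j),\qquad u^j\leftarrow u^j+\rho(u^j-u^i).
\end{gathered}
\end{equation}
\end{enumerate}
A meeting is \emph{contested} if at least one participant rejects the averaged
claim.

Let $U$ be the matrix with columns $u^1,\ldots,u^n$. We call a state
\emph{admissible} if $U$ is invertible and $\|U^{-1}w^i\|\le1$ for all $i$.
Unless we say otherwise, the protocol starts with $u^i=e_i$ and with any
claims such that $\|w^i(0)\|\le1$. This state is admissible.

\subsection{Motivations}\label{sec:motivations}
The protocol of~\cite{BN11} for a fixed game is
\begin{equation}\label{eq:BN}
x^i(t+1)=P_{X_i}\Big[\sum_{j=1}^n a_{ij}(t)x^j(t)\Big],
\end{equation}
where the matrices $[a_{ij}(t)]$ are doubly stochastic and $P_{X_i}$ is the
Euclidean projection on the bounding set
$X_i=\{x\mid e_N'x=1,\ e_S'x\ge v_S \hbox{ whenever } i\in S\}$.

\begin{proposition}\label{prop:slow}
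Let $k\ge1$, $n=3k+2$ and $\eps=2^{-k}/(8n)$. There is a game $v$ with a
nonempty core such that, if all proposals start within distance $\eps$ of the
equal division, no proposal generated by~\eqref{eq:BN} lies in $C_\eps(v)$,
or within distance $1/(2n)$ of the core, before time $4^k/8-n$. This holds for
all doubly stochastic weights.
\end{proposition}

\begin{proof}
Name the players $\mathsf a_0,\ldots,\mathsf a_k$,
$\mathsf b_0,\ldots,\mathsf b_{k-1}$, $\mathsf c_0,\ldots,\mathsf c_{k-1}$ and
$\mathsf d$, and let $\sigma=8\eps$. Put $v_S=|S|/n$ for the coalitions
\[N\setminus\{\mathsf a_\ell,\mathsf b_\ell\},\qquad
N\setminus\{\mathsf a_\ell,\mathsf c_\ell\},\qquad
\{\mathsf a_{\ell+1},\mathsf b_\ell,\mathsf c_\ell\},\qquad 0\le\ell<k.\]
Put $v_{\{\mathsf a_0\}}=1/n+\sigma$, and $v_S=0$ for all other $S\subset N$.
Write allocations as $x=b+r$ with $b=e_N/n$. The choice
$r_{\mathsf a_\ell}=2^\ell\sigma$,
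$r_{\mathsf b_\ell}=r_{\mathsf c_\ell}=-2^\ell\sigma$, $r_{\mathsf d}=-\sigma$
gives a point of the core. For $\gamma\ge0$, every point of $C_\gamma(v)$ has
$r_{\mathsf a_0}\ge\sigma-\gamma$ and
$r_{\mathsf a_{\ell+1}}\ge2r_{\mathsf a_\ell}-3\gamma$, and hence
$r_{\mathsf a_k}\ge2^k(\sigma-4\gamma)$. So the distance from $b$ to the core
is at least $1/n$, and its distance to $C_\eps(v)$ is at least $1/(2n)$.

The point $b$ lies in $X_i$ for all $i\ne\mathsf a_0$. Transferring $\sigma$
from $\mathsf d$ to $\mathsf a_0$ shows that
$\dist^2(b,X_{\mathsf a_0})\le2\sigma^2$. For a closed convex set $X$ and
$g=P_X[x]-x$, we have $g'(P_X[x]-b)\le\|g\|\,\dist(b,X)$, and therefore
\[\|P_X[x]-b\|^2=\|x-b\|^2+2g'(P_X[x]-b)-\|g\|^2
\le\|x-b\|^2+\dist^2(b,X).\]
Doubly stochastic averaging does not increase $\sum_i\|x^i-b\|^2$. Hence this
sum is at most $n\eps^2+2\sigma^2t$ at time $t$, which is less than
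$1/(4n^2)$ for $t<4^k/8-n$.
\end{proof}

In these games $\ln(1/\eps)=O(n)$, so the bound of Theorem~\ref{thm:fixed}
below is polynomial in $n$ and $Q$.

\subsection{Preliminary Results}\label{sec:preliminary}
Assumption~\ref{assum:graph} is in force from now on. The averaging step at
time $t$ is described by the matrix $A(t)=I-\frac12(e_i-e_j)(e_i-e_j)'$, where
$i$ and $j$ are the players who meet.

\begin{lemma}\label{lemma:averaging}
Every entry of $\Phi=A(t+B-1)\cdots A(t)$ is at least $1/(2n)$. Consequently,
every player takes part in at least one of any $B$ consecutive meetings, and
$s$ consecutive averaging steps multiply the diameter of the set of claims, in
any seminorm, by at most $2^{-\lfloor s/B\rfloor}$.
\end{lemma}

\begin{proof}
We use the following result of~\cite{NOOT09}. Suppose that doubly stochastic
matrices have positive diagonals, that their positive entries are at least
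$\gamma$, and that the union of their graphs is strongly connected. Then their
product multiplies the sum of squared deviations of a vector from its mean by
at most $1-\gamma/(2n^2)$. Here $\gamma=1/2$, and $B$ consecutive times contain
at least $8n^2\ln(2n)$ complete windows. So
$\|\Phi e_\ell-e_N/n\|^2\le1/(4n^2)$ for every $\ell$, which proves the first
statement. The others follow because $\Phi$ is positive and is the mean of
$e_Ne_N'/n$ and a stochastic matrix.
\end{proof}

The rotation step multiplies $U$ on the right by a uniform rotation of the
coordinate plane of the two players. We next show that a long product of such
rotations is nearly uniform on the rotation group $SO(n)$.

\begin{lemma}\label{lemma:kac}
Let $O=R_1\cdots R_s$ be the product of the rotations of $s$ given consecutive
meetings. Then $O$ can be coupled with a uniformly distributed
$O^*\in SO(n)$ so that
\[\E\|O-O^*\|_F\le\pi\sqrt n\,\Big(1-\frac1{4n}\Big)^{\lfloor s/B\rfloor/2}.\]
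\end{lemma}

\begin{proof}
Fix a skew-symmetric matrix $X_0$. If $i$ and $j$ take part in the $r$th
meeting, let $Y_r$ agree with $X_{r-1}$ in the positions $(i,j)$ and $(j,i)$
and vanish elsewhere, and let
\[X_r=R_r'(X_{r-1}-Y_r)R_r.\]
Let $m_r$ be the matrix whose entries are the second moments of the entries of
$X_r$. The block of $X_r$ indexed by $\{i,j\}$ vanishes. For
$\ell\ne i,j$, the entries $(i,\ell)$ and $(j,\ell)$ are rotated by an
independent uniform angle, so their second moments are averaged. The same
holds for the transposed entries, and all other entries are unchanged. Hence
$m_r\le A_rm_{r-1}A_r$, where $A_r$ is the averaging matrix of the meeting.
In particular, the sum of the entries of $m_r$ never increases, and
$m_{r+B}\le\Phi m_r\Phi'$ with $\Phi$ as in Lemma~\ref{lemma:averaging}. The
matrix $\Phi m_r\Phi'$ has the same sum of entries as $m_r$, and at least a
fraction $1/(4n)$ of this sum lies on its diagonal. The diagonal of $m_{r+B}$
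is zero. Therefore
\begin{equation}\label{eq:contraction}
\E\|X_s\|_F^2\le\Big(1-\frac1{4n}\Big)^{\lfloor s/B\rfloor}\|X_0\|_F^2.
\end{equation}

For $\lambda\in(0,1]$, put $\tilde R_r=e^{-\lambda Y_r}R_r$. Since $Y_r$ is
determined by $R_1,\ldots,R_{r-1}$, and $e^{-\lambda Y_r}$ rotates the same
plane as $R_r$, the sequences $(\tilde R_r)$ and $(R_r)$ have the same law.
Expanding to first order in $\lambda$, we get by induction on the number of
factors
\[\big\|e^{\lambda X_0}\tilde R_1\cdots\tilde R_s
-R_1\cdots R_s(I+\lambda X_s)\big\|_F\le c\lambda^2,\]
where $c$ depends only on $s$ and $X_0$. For two random matrices, let $W$
denote the least expected Frobenius distance over all couplings of their
laws. We have shown that
$W(O,e^{\lambda X_0}O)\le\lambda\E\|X_s\|_F+c\lambda^2$. The metric $W$ is
invariant under left multiplication by a fixed rotation. Taking
$\lambda=1/k$, using the triangle inequality $k$ times and letting
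$k\to\infty$, we obtain $W(O,e^{X_0}O)\le\E\|X_s\|_F$.

Every $V\in SO(n)$ equals $e^{X_0}$ for a skew-symmetric $X_0$ with
$\|X_0\|_F\le\pi\sqrt n$. If $V$ is uniform and independent of $O$, then $VO$
is uniform. The lemma follows from~\eqref{eq:contraction} and the convexity
of $W$.
\end{proof}

Fix a unit vector $\alpha$ and players $i\ne j$. Let $f=Oe_i$ if
$\alpha'Oe_i\ge0$, and $f=-Oe_i$ otherwise. Define $h$ from $Oe_j$ in the same
way, and let
\[q=(f-h)/\sqrt2.\]
These are unit vectors. Let $c_1$ be the mean absolute value of a coordinate
of a uniform unit vector in $\mathbb{R}^n$, and let $c_2=2/(\pi(n-1))$. A
standard Gaussian vector is the product of its length and an independent
uniform unit vector. This gives $c_1\ge\sqrt{2/(\pi n)}$, and so
\begin{equation}\label{eq:c1c2}
\frac{0.79}{\sqrt n}\le c_1\le\frac1{\sqrt n},\qquad
\frac{0.63}{n}\le c_2\le\frac1n.
\end{equation}
The next lemma shows that two signs suffice to recover $\alpha$ and
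$\alpha\alpha'$ on average.

\begin{lemma}\label{lemma:moments}
If $O$ is as in Lemma~\ref{lemma:kac} with $s\ge\tau$, then
\[\|\E f-c_1\alpha\|\le\xi,\qquad
\Big\|\E[qq']-\frac In+c_2\Big(\alpha\alpha'-\frac In\Big)\Big\|\le\xi.\]
\end{lemma}

\begin{proof}
Define $f^*,h^*,q^*$ from $O^*$. Since $n\ge3$, the law of $(f^*,h^*)$ is
invariant under all orthogonal maps that fix $\alpha$. Hence
$\E f^*=c_1\alpha$, and $\E[f^*(h^*)']$ is a linear combination of
$\alpha\alpha'$ and $I$. Its trace is zero. Its quadratic form at $\alpha$ is
the mean absolute product of two coordinates of a uniform unit vector, which
is $2/(\pi n)$. So $\E[f^*(h^*)']=c_2(\alpha\alpha'-I/n)$. Since
$\E[f^*(f^*)']=\E[h^*(h^*)']=I/n$, both quantities in the lemma vanish
for $O^*$.

Let $r^2$ be the bound in Lemma~\ref{lemma:kac}. A coordinate of a uniform
unit vector has density at most $\sqrt n/2$. Thus, outside an event of
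probability at most $r+2r\sqrt n$, we have $\|O-O^*\|_F<r$,
$|\alpha'O^*e_i|\ge r$ and $|\alpha'O^*e_j|\ge r$. In that case the signs chosen
for $O$ and $O^*$ agree, so $\|f-f^*\|$ and $\|qq'-q^*(q^*)'\|$ are at most
$2r$. They are always at most 2. Their means are therefore at most
$8r\sqrt n$. Finally, $r^2\le\pi\sqrt n\,n^{-25}$, which gives
$8r\sqrt n\le\xi$ for $n\ge3$.
\end{proof}

\section{Convergence in the Robust Game}\label{sec:robust}
In this section, we bound the number of objections by a potential argument.
Until Theorem~\ref{thm:robust}, the sets $\mathcal{D}_i(t)$ may be any sets of
nonzero vectors that are fixed in advance.

Fix an invertible matrix $Z$ with columns $z_1,\ldots,z_n$. For an admissible
state, let $\bar w=\frac1n\sum_iw^i$ and
\[y=U^{-1}\bar w,\qquad \zeta_\ell=\frac{U^{-1}z_\ell}{\|U^{-1}z_\ell\|},
\qquad\bar\zeta=\frac1n\sum_{\ell=1}^n\zeta_\ell.\]
Put $L=\sqrt\kappa$ and $\Lambda=c_2/(2c_1L)$. Then $L\le0.01$, and
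$\Lambda\le13n$ by~\eqref{eq:c1c2}. Our potential is $\Psi=H+\Lambda J$, where
\[H=\frac2n\ln\frac{\prod_\ell\|U^{-1}z_\ell\|}{|\det(U^{-1}Z)|},\qquad
J=\|y\|^2-2L\,y'\bar\zeta.\]
We have $H\ge0$ by Hadamard's inequality, and $-1\le J\le2$. The term $H$
measures how thin the cone spanned by the $z_\ell$ looks in the basis of
amendments. Roughly speaking, an objection lowers $H$ when its demand is nearly
orthogonal to this cone, and lowers $J$ otherwise.

Averaging, and multiplication of $U$ on the right by an orthogonal matrix,
preserve $H$, $J$ and admissibility. So only objections matter. Consider an
admissible state with $U=M$, and let $y,\zeta_\ell,\bar\zeta,H,J,\Psi$ refer to
this state. Suppose that the next objection is raised by player $i$, with
partner $j$, demand $a$ and rejected claim $w^i$. Just before the signs are
changed we have $U=MO$, where $O$ is the product of the intervening rotations.
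Put
\[\alpha=M'a/\|M'a\|,\qquad y^i=M^{-1}w^i,\]
and define $f,h,q$ as in Section~\ref{sec:preliminary}. A superscript $+$
marks values just after the objection.

\begin{lemma}\label{lemma:step}
The state after the objection is admissible. Moreover,
$\|U^+\|\le2\|M\|$, $H^+\le H+2\kappa/n$ and $\Psi^+\le\Psi+\kappa D$, where
\[D=\frac{1+\kappa}n-\frac1n\sum_{\ell=1}^n(q'\zeta_\ell)^2
+\Lambda\Big(2(y-L\bar\zeta)'(f-y^i)+4L\|y\|+5\kappa\Big)\]
satisfies $|D|\le60n$.
\end{lemma}

\begin{proof}
After the signs are changed, $U=M\tilde O$, where $\tilde O$ is orthogonal and
has $f$ and $h$ as its columns $i$ and $j$. The update~\eqref{eq:objection}
gives
\[U^+=M(I+2\rho\,qq')\tilde O,\]
so $\|U^+\|\le2\|M\|$. Let $G=(I+2\rho\,qq')^{-1}$. This matrix is symmetric,
$\|G\|\le1$ and $G^2=I-\kappa qq'$, and we have
$(U^+)^{-1}=\tilde O'GM^{-1}$. The matrix $M^{-1}$ maps the new claim of player
$i$ to a convex combination of $y^i$ and $f$. Hence it maps all claims into
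the unit ball, and so does $(U^+)^{-1}$. Thus the new state is admissible.
Next,
\begin{align*}
H^+-H&=\frac1n\sum_\ell\ln\big(1-\kappa(q'\zeta_\ell)^2\big)
-\frac1n\ln(1-\kappa)\\
&\le\kappa\Big(\frac{1+\kappa}n-\frac1n\sum_\ell(q'\zeta_\ell)^2\Big)
\le\frac{2\kappa}n.
\end{align*}
To estimate $J^+$, let $\tilde y=M^{-1}\bar w^+=y+\kappa(f-y^i)$. Then
$\|y^+\|\le\|\tilde y\|$ and
$(y^+)'\zeta_\ell^+=\tilde y'G^2\zeta_\ell/\|G\zeta_\ell\|$. Also,
\[\Big\|\frac{G^2\zeta_\ell}{\|G\zeta_\ell\|}-\zeta_\ell\Big\|
\le\frac{\kappa+1-\sqrt{1-\kappa}}{\sqrt{1-\kappa}}\le2\kappa.\]
Using these relations and $\|\tilde y-y\|\le2\kappa$, we obtain
\begin{align*}
J^+&\le\|\tilde y\|^2-2L\,\tilde y'\bar\zeta+4L\kappa\|\tilde y\|\\
&\le J+2\kappa(y-L\bar\zeta)'(f-y^i)+4L\kappa\|y\|+(4+8L)\kappa^2.
\end{align*}
This proves $\Psi^+\le\Psi+\kappa D$. Finally,
$|D|\le1+13n(4+8L+5\kappa)\le60n$.
\end{proof}

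We now take expectations. Let $T_k$ be the time of the $k$th objection, with
$T_0=-1$ and with $T_k=\infty$ if there are fewer than $k$ objections. When
$T_k<\infty$, let $F_k$ be the history through time $T_k$ and let $\Psi_k$ be
the potential just after that time.

\begin{lemma}\label{lemma:drift}
Suppose that $a'z_\ell\ge0$ for all $\ell$ and all demands $a$ of all players
at all times. Let $\theta=1/(1000n)$. On the event $T_k<\infty$,
\[\E\big[e^{\theta(\Psi_{k+1}-\Psi_k)}\,\mathbf 1_{\{T_{k+1}<\infty\}}
\,\big|\,F_k\big]\le1-\frac{\theta\kappa}{8n^2}.\]
\end{lemma}

\begin{proof}
Condition on $F_k$ and on who gets the floor at all later meetings. Until the
next objection the claims change by averaging only. Hence $T_{k+1}$, the
players $i,j$, the claim $w^i$ and the demand $a$ are now determined, while the
angles after time $T_k$ are still independent and uniform. We use the notation
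of Lemma~\ref{lemma:step} for the state just after $T_k$.

Suppose first that $\tau\le T_{k+1}-T_k<\infty$. By
Lemma~\ref{lemma:averaging}, $\|y^i-y\|\le2^{1-\tau/B}\le\xi$. Since
$a'w^i\le0$, we have $\alpha'y^i\le0$, and so $\alpha'y\le\xi$. Since
$a'z_\ell\ge0$, we have $0\le\alpha'\zeta_\ell\le1$, and so
$(\alpha'\zeta_\ell)^2\le\alpha'\zeta_\ell$. Lemma~\ref{lemma:moments} gives
\[\E\Big[\frac1n-\frac1n\sum_\ell(q'\zeta_\ell)^2\Big]
\le c_2\,\alpha'\bar\zeta-\frac{c_2}n+\xi\]
and
\begin{align*}
\E\big[2(y-L\bar\zeta)'(f-y^i)\big]
&\le2(y-L\bar\zeta)'(c_1\alpha-y)+4(1+L)\xi\\
&\le-2c_1L\,\alpha'\bar\zeta-2\|y\|^2+2L\|y\|+6\xi.
\end{align*}
We substitute these bounds in the definition of $D$. The terms with
$\alpha'\bar\zeta$ cancel by the choice of $\Lambda$, and
$6L\|y\|-2\|y\|^2\le4.5\kappa$. Therefore
\begin{align*}
\E D&\le-\frac{c_2}n+\Big(\frac\kappa n+\xi\Big)+13n(9.5\kappa+6\xi)\\
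&\le\frac{-0.63+0.001+0.387}{n^2}\le-\frac{0.24}{n^2}.
\end{align*}
If $T_{k+1}-T_k<\tau$, we use only $D\le60n$. This case requires that someone
get the floor in the next $\tau$ meetings, so its probability given $F_k$ is
at most $p\tau=\xi$.

Now use $e^x\le1+x+x^2$ for $|x|\le1$, and note that the case
$T_{k+1}=\infty$ contributes zero. The expectation in the lemma is at most
\[1-\frac{0.24\,\theta\kappa}{n^2}+61n\,\xi\,\theta\kappa+(60n\theta\kappa)^2
=1-(0.24-0.061-0.009)\frac{\theta\kappa}{n^2},\]
which proves the claim.
\end{proof}

This brings us to the result on which the rest of the paper depends.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{assum:graph} hold, and let $z_1,\ldots,z_n$ be linearly
independent vectors with $a'z_\ell\ge0$ for all $\ell$ and all demands $a$ of
all players at all times. Start the protocol in any admissible state, and let
$H_0$ be the value of $H$ there. Let $\eta\in(0,1)$, and let $k$ be an integer
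with
\[k\ge3200\,n^5\big(H_0+39n+1000\,n\ln(4/\eta)\big).\]
Then the probability of more than $k$ objections is at most $\eta/4$. With
probability at least $1-\eta/2$, there are at most $k$ objections and at most
$8k/p$ contested meetings. In particular, with probability~1 only finitely
many meetings are contested.
\end{theorem}

\begin{proof}
Since $\kappa/(8n^2)=1/(3200n^5)$, Lemma~\ref{lemma:drift} yields
\[\E\big[e^{\theta(\Psi_k-\Psi_0)}\mathbf 1_{\{T_k<\infty\}}\big]
\le e^{-\theta k/(3200n^5)}.\]
On the other hand, $\Psi_0-\Psi_k\le H_0+3\Lambda\le H_0+39n$. Hence
$\Prob\{T_k<\infty\}\le\eta/4$.

Whether a meeting is contested is determined before the floor is drawn. A
contested meeting then produces an objection with probability at least $p/2$.
So the probability that $8k/p$ contested meetings occur and produce at most
$k$ objections is bounded by the probability that a binomial variable with
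mean $4k$ is at most $k$. By Chernoff's bound, this is at most
$e^{-k}\le\eta/4$. Letting $\eta\to0$ gives the last statement.
\end{proof}

Theorem~\ref{thm:general} is not limited to games. Suppose that agent $i$ knows
an open convex set $X_i\subseteq\mathbb{R}^{n-1}$, and take as his demands the
nonzero vectors $a$ with $a'(x,1)\ge0$ for all $x\in X_i$. He then accepts
exactly the positive multiples of the vectors $(x,1)$ with $x\in X_i$. If all
the sets contain a ball with center $z$ and radius $r\le1$, we can use the
vectors $(z,1)$ and $(z+re_\ell,1)$, $\ell<n$. For $U=I$ they give
$H_0\le2\ln((\|z\|+2)/r)$.

We now return to the demands~\eqref{eq:demands}. For $\delta\in(0,1]$ and
$\eta\in(0,1)$, let
\begin{equation}\label{eq:K}
K=\Big\lceil4\cdot10^6\,n^6\ln\frac4{\delta\eta}\Big\rceil.
\end{equation}
Let $\mathcal{T}_S$ be the set of times at which a member of $S$ takes part
in the meeting.

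\begin{assumption}\label{assum:robust}
There are a game $\vmax$, called the robust game, and $\delta\in(0,1]$ such
that $v(t)\le\vmax$ for all $t$ and $C_{\eps-\delta}(\vmax)\ne\emptyset$.
\end{assumption}

If the robust game has a nonempty core and $0<\eps\le1$, we can take
$\delta=\eps$.

\begin{theorem}\label{thm:robust}
Let Assumptions~\ref{assum:graph} and~\ref{assum:robust} hold.
\begin{itemize}
\item[(a)] With probability at least $1-\eta$, over the whole infinite
horizon there are at most $K$ objections, and the number of contested meetings
is at most
\[8K/p=O\Big(Qn^{12}(\ln n)^2\ln\frac4{\delta\eta}\Big).\]
\item[(b)] With probability~1, all proposals converge to a common allocation
$\tilde x\ge0$, and
\[e_S'\tilde x\ge\limsup_{t\in\mathcal{T}_S}v_S(t)-\eps
\qquad\hbox{for all }S\subset N.\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $z\in C_{\eps-\delta}(\vmax)$ and put
$z_\ell=(1-\delta)z+\delta e_\ell$. Each $z_\ell$ lies in $C_\eps(\vmax)$, so
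$a'z_\ell\ge0$ for every demand $a$. We have $\|z_\ell\|\le1$, and
$Z=\delta I+(1-\delta)ze_N'$ has determinant $\delta^{n-1}$. Thus
$H_0\le2\ln(1/\delta)$, and Theorem~\ref{thm:general} applies with $k=K$. This
proves~(a).

With probability~1, no meeting after some finite time is contested. From then
on the claims change by averaging only, and each claim is positive once its
owner has met again. By Lemma~\ref{lemma:averaging} they converge to their
average $\bar w>0$, so the proposals converge to
$\tilde x=\bar w/(e_N'\bar w)$. For every large $t\in\mathcal{T}_S$, a member
$i$ of $S$ accepts the averaged claim, and so $e_S'x^i(t+1)>v_S(t)-\eps$.
Passing to the limit proves~(b).
\end{proof}

In particular, $\tilde x\in C_\eps(\vmax)$ whenever each upper limit in~(b)
equals $\vmax_S$. This holds with probability~1 if the $v(t)$ are independent
and identically distributed and $\vmax_S$ is the essential supremum of
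$v_S(t)$.

\section{Time to Agreement in a Fixed Game}\label{sec:fixed}
When values vary, an objection can come arbitrarily late. For a fixed game we
can also bound the time of the last one. The only obstacle is an average claim
that lies extremely close to the boundary of a demand. A little randomness in
the initial claims rules this out.

\begin{assumption}\label{assum:start}
The initial claims have norm at most~1 and are of the form
$w^i(0)=b^i+\omega_ie_i$. Here the $b^i$ are fixed, and the $\omega_i$ are
independent and uniform on intervals of length at least $\delta$.
\end{assumption}

For example, with $b^i=0$ and $\omega_i$ uniform on $(0,1]$, every player
begins by proposing that he receive everything. This start requires no
knowledge of $\delta$.

\begin{theorem}\label{thm:fixed}
Let $v(t)=v$ for all $t$, where $C_{\eps-\delta}(v)\ne\emptyset$ for some
$\delta\in(0,1]$, and let Assumptions~\ref{assum:graph}
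and~\ref{assum:start} hold. Let $K$ be as in~\eqref{eq:K} and
\[T=\lceil c\,B^2K^2\ln(BK)\rceil,\]
where $c$ is a sufficiently large absolute constant. Then, with probability at
least $1-\eta$, there is $\tilde x\in C_\eps(v)$ such that for all $t\ge T$
and $i\in N$,
\[x^i(t)\in C_\eps(v),\qquad
\|x^i(t)-\tilde x\|_1\le2n\,2^{-\lfloor(t-T)/B\rfloor}.\]
\end{theorem}

\begin{proof}
Scale every demand so that $\|a\|_\infty=1$. There are at most $2^{n+1}$
demands in all. Let
\[\mu=(10T)^{-2K},\qquad s_0=B\lceil3K\log_2(10T)\rceil,\qquad
s_1=B\Big\lceil\frac2p\ln\frac{4nT}\eta\Big\rceil.\]
Since $1/p=O(Bn^4\ln n)$, we have $s_0+s_1=O(B^2K\ln T)$. Hence
$(K+1)(s_0+s_1)\le T$ if $c$ is large enough. We claim that each of the
following three events fails with probability at most $\eta/4$.
\begin{itemize}
\item[(i)] There are at most $K$ objections.
\item[(ii)] Every player gets the floor in every block of $s_1$ consecutive
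meetings that starts before time $T$.
\item[(iii)] Every average claim $\bar w$ that arises up to time $T$, after at
most $K$ objections, satisfies $|a'\bar w|>\mu$ for all demands $a$.
\end{itemize}
For~(i), apply Theorem~\ref{thm:general} as in the proof of
Theorem~\ref{thm:robust}. By Lemma~\ref{lemma:averaging}, event~(ii) fails with
probability at most $nT(1-p/2)^{s_1/B}\le\eta/4$.

For~(iii), condition on all angles and on who gets the floor. A
\emph{pattern} consists of at most $K$ times before $T$ at which someone gets
the floor, together with two signs for each of these times. There are at most
$(5T)^K$ patterns. Fix one, and run the protocol with objections forced at
exactly these times and with these signs. The amendments then do not depend on
the $\omega_i$. The claims are multiplied by averaging matrices and by at most
$K$ diagonal matrices with diagonal entries at least $1-n\kappa\ge1/2$, and
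multiples of amendments are added to them. So the final average claim is a
fixed vector plus $\sum_i\pi_i\omega_ie_i$, with fixed $\pi_i\ge2^{-K}/n$.
Using a coordinate with $|a_i|=1$, we get
$\Prob\{|a'\bar w|\le\mu\}\le2\mu n2^K/\delta$. Every average claim in~(iii)
comes from some pattern. Since $n\le K$ and $1/\delta\le e^K$, event~(iii)
fails with probability at most
\[(5T)^K\,2^{n+1}\cdot2\mu n2^K/\delta
\le n2^{n+2}e^K(10T)^{-K}\le e^{-K}\le\eta/4.\]

Assume now that (i)--(iii) hold. By Lemma~\ref{lemma:step}, we always have
$\|w^i\|\le\|U\|\le2^K$, and hence
$|a'(w^i-w^j)|\le\sqrt n\,2^{K+1}\le(10T)^K$. Suppose that $k\le K$, that
$T_k<k(s_0+s_1)$, and that the next $s_0$ meetings bring no objection. By
Lemma~\ref{lemma:averaging}, we then have $|a'(w^i-\bar w)|\le\mu$ for all $i$
and all demands $a$. By~(iii), every $a'w^i$ has the same nonzero sign as
$a'\bar w$, and this remains true until the next objection. There are two
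cases.

If $a'\bar w<0$ for a demand $a$ of some player, this player rejects every
claim. By~(ii), an objection occurs within $s_1$ further meetings, so
$T_{k+1}<(k+1)(s_0+s_1)$. If $a'\bar w>0$ for all demands, then every claim is
accepted by every player, and no objection ever occurs again.

By induction on $k$ and by~(i), the second case is reached by time $T$. Thus
$x^i(t)\in C_\eps(v)$ for all $t\ge T$, and
$\tilde x=\bar w/\|\bar w\|_1$ lies in $C_\eps(v)$. At time $T$ all claims are
positive, so their diameter in the 1-norm is at most $n\|\bar w\|_1$. The
stated rate follows from Lemma~\ref{lemma:averaging} and the inequality
$\|x^i-\tilde x\|_1\le2\|w^i-\bar w\|_1/\|\bar w\|_1$.
\end{proof}

For every game with a nonempty core and every $\eps\in(0,1]$,
Theorem~\ref{thm:fixed} applies with $\delta=\eps$. The time $T$ is then
polynomial in $n$, $Q$, $\ln(1/\eps)$ and $\ln(1/\eta)$.

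The theorem also gives exact results. Suppose that the values are rational with
common denominator $d$, and that some allocation satisfies $e_S'z>v_S$ for all
$S\subset N$. The largest $\delta$ with $C_{-\delta}(v)\ne\emptyset$ is
positive. It is attained at a vertex of a linear program in $n+1$ variables
whose constraint matrix has entries $0$ and $\pm1$. By Cramer's rule and
Hadamard's inequality, $1/\delta\le d\,(n+1)^{(n+1)/2}$. So the players can use
$\eps=0$. With probability at least $1-\eta$, all proposals then lie in the
core itself after a number of meetings polynomial in $n$, $Q$, $\ln d$ and
$\ln(1/\eta)$.

\section{Dynamic Average Game}\label{sec:average}
Following~\cite{BN11}, we now let the players form their demands from the
averages $\bar v(t)=\frac1{t+1}\sum_{k=0}^tv(k)$ in place of $v(t)$. Early
demands may then contradict each other, and they may exclude the whole core of
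the limiting game. The protocol recovers without a restart, because
Theorem~\ref{thm:general} holds from every admissible state.

\begin{assumption}\label{assum:ergodic}
With probability~1, $\bar v(t)$ converges to a game $\vmean$, and
$C_{\eps-2\delta}(\vmean)\ne\emptyset$ for some $\delta\in(0,1]$.
\end{assumption}

The second condition holds for every $\eps>0$ if $\vmean$ has a nonempty core.
It holds for $\eps=0$ if some allocation satisfies all coalition constraints
of $\vmean$ strictly, as is assumed in~\cite{BN11}.

\begin{theorem}\label{thm:average}
Let Assumptions~\ref{assum:graph} and~\ref{assum:ergodic} hold. With
probability~1, only finitely many meetings are contested and all proposals
converge to a common point of $C_\eps(\vmean)$. Moreover, let $t_0$ be the
first time such that $\|\bar v(t)-\vmean\|_\infty\le\delta$ for all
$t\ge t_0$, and let $K_0$ be the number of objections before $t_0$. With
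probability at least $1-\eta$, there are at most $K+16nK_0$ further
objections.
\end{theorem}

\begin{proof}
Condition on the sequence of games, which fixes $t_0$, and on the history
before $t_0$. Take $z\in C_{\eps-2\delta}(\vmean)$ and put
$z_\ell=(1-\delta)z+\delta e_\ell$. Then $z_\ell\in C_\eps(\bar v(t))$ for all
$t\ge t_0$. Lemma~\ref{lemma:step} holds for arbitrary demands. Hence the
state at time $t_0$ is admissible and has
$H\le2\ln(1/\delta)+2\kappa K_0/n$. The proof of Theorem~\ref{thm:general} uses
the schedule only through Lemma~\ref{lemma:averaging}, so the theorem applies
from time $t_0$ on. Since $3200n^5\cdot2\kappa/n=16n$, we can take
$k=K+16nK_0$. Convergence follows as in Theorem~\ref{thm:robust}(b), and each
upper limit there equals $\vmean_S$.
\end{proof}

Thus an objection that rests on inaccurate data adds at most $16n$ to the
bound on later objections.

\section{Conclusions}\label{sec:conclusions}
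We have shown that players who meet in pairs, store two vectors each and
follow one fixed randomized rule can approximate the core of every game in
which it is nonempty, using a number of meetings polynomial in the number of
players, the connectivity window and the number of digits of accuracy.
Averaging and projecting can need exponentially many rounds for the same task.
The gain comes from the amendments, which together carry a metric that no
player stores or computes.

Three questions remain open. Can a comparably simple rule work when players
only observe their neighbors, as in~\cite{BN11}? Can the second vector be
dropped? How far can the degree of the polynomial be lowered?

\end{document}
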